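# A Short Proof for the Induction of M-convex Functions through Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murota proved that the function induced from an M-convex function through a network is again M-convex, provided that it does not take the value $-\infty$. We give a short proof which uses only the definition of M-convexity. Raising the capacity of one arc by one unit replaces a function by the minimum of itself and a translate plus a constant. At most two applications of the exchange axiom show that this step preserves M-convexity. The proof covers infinite capacities and convex arc costs. For linear arc costs we also show that an induced function which takes the value $-\infty$ does so on its whole effective domain.

**Keywords:** valuated matroid, M-convex function, exchange axiom, network induction.

## 1 Introduction

Valuated matroids, due to Dress and Wenzel [2], attach numerical values to the bases of a matroid in a way compatible with simultaneous exchange. Murota [4, 5] carried this idea over to integer vectors. Let $E$ be a finite set, and let $\chi_u$ denote the unit vector of $u\in E$. For $h:\mathbf Z^E\to\mathbf R\cup\{\pm\infty\}$, put $\operatorname{dom}h=\{x\mid h(x)<+\infty\}$ and consider the following property:

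**(M-EXC)** If $x,y\in\operatorname{dom}h$ and $x(u)>y(u)$, then there is $v\in E$ with $x(v)<y(v)$ such that $x-\chi_u+\chi_v$ and $y+\chi_u-\chi_v$ lie in $\operatorname{dom}h$ and
$$h(x-\chi_u+\chi_v)+h(y+\chi_u-\chi_v)\le h(x)+h(y).$$

We call $h$ *M-convex* if it satisfies (M-EXC) and never takes the value $-\infty$. As in [8], an empty effective domain is not excluded.

Several basic operations on M-convex functions, such as aggregation and convolution, are instances of induction through a network. Let $G=(V,A)$ be a finite directed graph with disjoint vertex sets $V^+,V^-\subseteq V$. Its arcs have lower capacities $\underline c:A\to\mathbf Z\cup\{-\infty\}$, upper capacities $\overline c:A\to\mathbf Z\cup\{+\infty\}$, and weights $\gamma:A\to\mathbf R$. The boundary of a flow $\varphi\in\mathbf Z^A$ is
$$\partial\varphi=\sum_{a=(p,q)\in A}\varphi(a)(\chi_p-\chi_q).$$
We write $(z)^+$ and $(z)^-$ for the restrictions of $z\in\mathbf Z^V$ to $V^+$ and $V^-$.

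Let $f^+:\mathbf Z^{V^+}\to\mathbf R\cup\{+\infty\}$ be M-convex. A flow $\varphi$ is *feasible* if $\underline c\le\varphi\le\overline c$, the boundary $\partial\varphi$ vanishes outside $V^+\cup V^-$, and $(\partial\varphi)^+\in\operatorname{dom}f^+$. The *induced function* on $\mathbf Z^{V^-}$ is
$$f(x)=\inf\{\langle\gamma,\varphi\rangle+f^+((\partial\varphi)^+)\mid \varphi\text{ feasible},\ (\partial\varphi)^-=x\},$$
where $\inf\emptyset=+\infty$.

**Theorem 1.1** (Murota [4, 5]) *If $f$ does not take the value $-\infty$, then $f$ is M-convex.*

Murota's proof combines a characterization of M-convexity by minimizers with an optimality criterion for a generalized submodular flow problem. Shioura [8] verified (M-EXC) directly by an algorithm. It moves an imbalance through the network by flow exchanges and base exchanges, and a third operation, crossover, ensures termination. Kobayashi, Murota and Tanaka [3], working in the wider setting of jump systems, reduced the theorem to splitting and aggregation. The core of their proof is the lemma on aggregating two variables.

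The aim of this paper is a proof which needs no duality, no alternative characterization of M-convexity, and no search through the network. We reduce the theorem to a step smaller than an aggregation, namely
$$g(x)\ \longmapsto\ \min\{g(x),\ g(x+\chi_p-\chi_q)+c\}.\tag{1}$$
Only two alternatives compete in (1), and for this reason two exchanges suffice to verify (M-EXC). The proof relies on no earlier result.

The operation (1) is not new. It is a special case of network induction, and it is the min-plus analogue of the operator $1+\theta w_i\partial_j$. Brändén and Huh [1, Proposition 2.7, Theorem 2.10] iterate that operator to show that nonnegative changes of variables preserve Lorentzian polynomials, and our reduction follows the same pattern. They obtain the set version of (1) from the splitting and aggregation lemmas of [3] (see [1, Lemma 2.8]). A related result on the minimum of two M-convex functions appears in Wang [9].

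Our contribution is the direct proof for (1), together with the deduction of Theorem 1.1 from it. Two ideas are adapted from [8]. One is the pigeonhole argument used to pass to a limit. The other is the comparison of a pair with its crossed pair, which is the idea of crossover and appears here as the single strict inequality in (4).

Section 2 derives the theorem from a lemma on (1), and Section 3 proves the lemma. These two sections are the entire proof. Section 4 contains supplements on flows, convex costs, and the value $-\infty$.

## 2 The Proof for the Induction

We prove the stronger form of Theorem 1.1 given in [8, Theorem 2.1].

**Theorem 2.1** *The induced function $f$ satisfies (M-EXC), whether or not it takes the value $-\infty$.*

The proof rests on the next lemma, which is proved in Section 3.

**Lemma 2.2** *Let $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ be M-convex, and let $p,q\in V$ and $c\in\mathbf R$. Then $h(x)=\min\{g(x),\ g(x+\chi_p-\chi_q)+c\}$ is M-convex.*

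**Proof of Theorem 2.1.** For $z\in\mathbf Z^V$, let $g(z)=f^+((z)^+)$ if $z$ vanishes outside $V^+$, and $g(z)=+\infty$ otherwise. Then $g$ is M-convex. For a box $\Phi=[l,k]=\{\varphi\in\mathbf Z^A\mid l\le\varphi\le k\}$, possibly with infinite bounds, define
$$F_\Phi(z)=\inf\{\langle\gamma,\varphi\rangle+g(z+\partial\varphi)\mid\varphi\in\Phi\}\qquad(z\in\mathbf Z^V).$$
Then $f(x)=F_{[\underline c,\overline c]}(-x)$, where $x$ is extended by zero outside $V^-$. Property (M-EXC) is preserved by fixing some coordinates at zero. It is also preserved by negating the argument, as is seen by interchanging $x$ and $y$. It therefore suffices to prove (M-EXC) for $F_\Phi$, where we may assume $\Phi\ne\emptyset$.

*Finite boxes.* We use induction on $\sum_a(k(a)-l(a))$. If $l=k$, then $F_\Phi$ is a translate of $g$ plus a constant. Otherwise take an arc $a=(p,q)$ with $l(a)<k(a)$, and put $\Psi=[l,k-\chi_a]$. Since $\Phi=\Psi\cup(\Psi+\chi_a)$, we have
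$$F_\Phi(z)=\min\{F_\Psi(z),\ F_\Psi(z+\chi_p-\chi_q)+\gamma(a)\}.\tag{2}$$
By the induction hypothesis and Lemma 2.2, $F_\Phi$ is M-convex.

*Arbitrary boxes.* The M-convex functions $F_n=F_{\Phi\cap[-n,n]^A}$ decrease pointwise to $F_\Phi$. Let $x,y\in\operatorname{dom}F_\Phi$ and $x(u)>y(u)$. For every large $n$, (M-EXC) for $F_n$ gives some $v$ with $x(v)<y(v)$ and
$$F_n(x-\chi_u+\chi_v)+F_n(y+\chi_u-\chi_v)\le F_n(x)+F_n(y)<+\infty.$$
As $V$ is finite, one $v$ serves for infinitely many $n$. Both exchanged points then lie in $\operatorname{dom}F_\Phi$. Letting $n\to\infty$ along these indices gives the inequality for $F_\Phi$. ∎

## 3 The Unit Step

**Proof of Lemma 2.2.** Put $d=\chi_p-\chi_q$ and $g'(z)=g(z+d)+c$. Then $g'$ is M-convex and $h=\min\{g,g'\}$. Let $x,y\in\operatorname{dom}h$ and $x(u)>y(u)$, and write
$$x_v=x-\chi_u+\chi_v,\qquad y_v=y+\chi_u-\chi_v,\qquad C=h(x)+h(y).$$
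We seek $v$ with $x(v)<y(v)$ and $h(x_v)+h(y_v)\le C$.

If one of $g,g'$ agrees with $h$ at both $x$ and $y$, then (M-EXC) for that function gives such a $v$. Suppose that neither does. Since $g(z)=g'(z-d)-c$, the roles of $(g,p,q,c)$ and $(g',q,p,-c)$ can be interchanged. So we may assume
$$g(x)<g'(x),\qquad g'(y)<g(y).\tag{3}$$
Define two upper bounds for $h(x_v)+h(y_v)$:
$$\alpha(v)=g(x_v)+g'(y_v),\qquad \beta(v)=g'(x_v)+g(y_v).$$
It suffices to find $v$ with $x(v)<y(v)$ and $\min\{\alpha(v),\beta(v)\}\le C$. From (3), and from the identities $y_p+d=y_q$ and $x_q+d=x_p$, we get
$$\alpha(u)=C<\beta(u),\qquad \alpha(p)=\beta(q)=g(x_p)+g(y_q)+c.\tag{4}$$

*First exchange.* We show that we may assume $\alpha(p)\le C$. If $u=p$, this holds by (4). If $u\ne p$, then $x(u)>y(u)\ge(y+d)(u)$. Applying (M-EXC) for $g$ to $x$, $y+d$ and $u$ gives $v$ with
$$x(v)<(y+d)(v),\qquad\alpha(v)\le C.$$
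If $v\ne p$, then $x(v)<y(v)$ and we are done. If $v=p$, then $\alpha(p)\le C$.

*Second exchange.* Now $\beta(q)=\alpha(p)\le C$. By (4), $q\ne u$ and $x_p,y_q\in\operatorname{dom}g$. If $x(q)<y(q)$, we are done with $v=q$. Otherwise
$$x_p(q)\ge x(q)\ge y(q)>y_q(q).$$
Apply (M-EXC) for $g$ to $x_p$, $y_q$ and $q$. It gives $v$ with $x_p(v)<y_q(v)$, and the exchanged points are $x_p-\chi_q+\chi_v=x_v+d$ and $y_q+\chi_q-\chi_v=y_v$. Hence $\beta(v)\le\beta(q)\le C$. By (4) again $v\ne u$, and therefore
$$x(v)\le x_p(v)<y_q(v)\le y(v).$$
Thus $v$ is as required. ∎

This completes the proof of Theorems 2.1 and 1.1.

## 4 Supplements

### 4.1 Exchange of Flows and Convex Costs

Let $\varphi,\psi$ be feasible flows with $(\partial\varphi)^-=x$ and $(\partial\psi)^-=y$, and let $x(u)>y(u)$. Apply Theorem 2.1 with the capacities $\min\{\varphi,\psi\}$ and $\max\{\varphi,\psi\}$, for which every finite infimum is attained. We obtain $v$ with $x(v)<y(v)$ and two feasible flows realizing $x-\chi_u+\chi_v$ and $y+\chi_u-\chi_v$. Their total cost is at most that of $\varphi$ and $\psi$. This is the existence statement in [8, Theorem 2.2]. We make no claim about running time, and the complexity bound of [8] is not recovered here.

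Theorem 2.1 remains true when each term $\gamma(a)\varphi(a)$ is replaced by $\gamma_a(\varphi(a))$, where $\gamma_a$ is a real-valued function with nondecreasing differences on the integers of $[\underline c(a),\overline c(a)]$. This is the setting of [6, Theorem 9.27]. The only change in the proof is that $\gamma(a)$ in (2) becomes
$$\Delta=\gamma_a(k(a))-\gamma_a(k(a)-1).$$
Indeed, adding $\chi_a$ to a flow $\varphi\in\Psi$ raises its arc cost by at most $\Delta$. The increase is exactly $\Delta$ when $\varphi+\chi_a\in\Phi\setminus\Psi$. So (2) still holds.

### 4.2 The Value $-\infty$

We return to linear costs. Shioura [8, Theorem 2.4] showed that the value $-\infty$ spreads from one point to a certain interior part of $\operatorname{dom}f$. In fact it spreads to all of $\operatorname{dom}f$. Murota and Tamura [7, Proposition 3.4] proved a dichotomy of this kind for projections of integrally convex functions, treating one variable at a time. We likewise treat one arc at a time.

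**Theorem 4.1** *For the linear arc costs of Section 1, if $f$ takes the value $-\infty$, then $f(x)=-\infty$ for all $x\in\operatorname{dom}f$.*

**Proof.** Take $g$ as in Section 2. Starting from $g$, insert the arcs one by one to reach $F_{[\underline c,\overline c]}$. Inserting $a=(p,q)$ replaces the current function $h$ by
$$H(z)=\inf\{\gamma(a)t+h(z+td)\mid t\in I\},\qquad d=\chi_p-\chi_q,\quad I=\mathbf Z\cap[\underline c(a),\overline c(a)].$$
We show by induction that each of these functions either avoids $-\infty$ or equals $-\infty$ on its whole effective domain. The induction step is clear if $h$ is of the second kind, or if $p=q$. So let $p\ne q$ and let $h$ avoid $-\infty$. Then $h$ is M-convex by Section 2, since it has the form $F_\Phi$.

Suppose $H(z_0)=-\infty$ and $z\in\operatorname{dom}H$. Fix $y=z+sd\in\operatorname{dom}h$ with $s\in I$, and put
$$K=\max_{r,r'\in V}\{h(y)-h(y+\chi_r-\chi_{r'})\}\in[0,+\infty).$$
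Let $w\in\operatorname{dom}h$ and $w(r)\ne y(r)$. By (M-EXC) for $w$ and $y$, taken in the appropriate order, we can move coordinate $r$ and one other coordinate of $w$ one unit toward $y$, while raising $h(w)$ by at most $K$. Such moves eventually lead to $y$, so all points of $\operatorname{dom}h$ have the same coordinate sum.

Start from a point $w=z_0+td\in\operatorname{dom}h$, and make such moves with $r\notin\{p,q\}$ as long as possible. After at most $N=\|z_0-z\|_1$ moves, $w$ agrees with $z$ outside $\{p,q\}$. It has the same coordinate sum as $z$, so it equals $z+t'd$ for an integer $t'$. Comparing the coordinates at $p$ gives $|t'-t|\le2N$. Hence
$$\gamma(a)t'+h(z+t'd)\le\gamma(a)t+h(z_0+td)+N(K+2|\gamma(a)|).\tag{5}$$

Choose a sequence of $t\in I$ along which the right-hand side of (5) tends to $-\infty$. Since $h$ avoids $-\infty$, we may assume, after passing to a subsequence, that $t\to+\infty$ or $t\to-\infty$. The interval $I$ is then unbounded in that direction, so eventually $t'\in I$. By (5), $H(z)=-\infty$. ∎
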